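# STUDENT'S LAW AT THE SAMPLE SIZES n AND n+2, OR 2 AND n, CHARACTERIZES THE NORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X,X_i$, $i\in\mathbf N$, be independent, identically distributed random variables and let $n\ge3$. We prove that $X$ is centered normal if the $t$-statistic has exactly Student's distribution at the two sample sizes $n$ and $n+2$, or at the two sample sizes $2$ and $n$. No moment, symmetry or smoothness conditions are imposed on $X$. The first result comes from a sharp inequality between moments of self-normalized sums. The second comes from an uncertainty principle, and it shows that every known or unknown counterexample for samples of size two fails at all larger sample sizes.

*AMS subject classifications.* Primary: 62E10, 60E10.

*Key words and phrases:* Student $t$-statistic, self-normalized sums, characterization of the normal law, Mellin transform, uncertainty principle.

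## 1. Introduction.

Let $X,X_i$, $i\in\mathbf N$, be independent, identically distributed real random variables, and set
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad U_n=S_n/V_n. \tag{1.1}$$
For $n\ge2$, Student's statistic is
$$T_n=U_n\Big(\frac{n-1}{n-U_n^2}\Big)^{1/2}. \tag{1.2}$$
We say that $X$ is *Student at $n$* if $|T_n|$ has the law it has under standard normal sampling. This means that the two-sided $t$-test for $n$ observations is exact at every level. The purpose of this article is to prove the following converse to Student's theorem:

*if $n\ge3$ and $X$ is Student at $n$ and at $n+2$, or at $2$ and at $n$, then $X$ is centered normal.*

In the first case four numbers suffice: the moments of orders $2$, $4$ and $6$ of $U_n$, and the fourth moment of $U_{n+2}$. We also show that, for pairs of sample sizes larger than two, the moments up to order six suffice only when the sizes differ by two. The second case implies that the two smallest sample sizes, $2$ and $3$, already characterize the normal law.

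The asymptotic version of the question is well understood. Giné, Götze and Mason (1997), confirming a conjecture of Logan et al. (1973), showed that $T_n$ has a standard normal limit precisely for centered laws in the normal domain of attraction. Chistyakov and Götze (2004) determined all the possible limits. Recent converses cover independent triangular arrays (Li et al., 2026) and random vectors (Wang and Zhou, 2026).

The exact version is older, and much less is known about it. It belongs to the circle of problems treated in Kagan, Linnik and Rao (1973). For $n=2$ the converse is false, as the examples of Mauldon (1956), Laha (1958) and Steck (1958) show. The simplest example is the reciprocal of a centered normal variable. The joint law of the ratios of three observations does characterize normality, under side conditions (Kotlarski, 1967), but $T_n$ retains only one coordinate of the direction of the sample. The closest earlier result we know is that of Bondesson (1983), who obtained normality from Student's law at infinitely many sample sizes, under moment assumptions. Here two sample sizes replace infinitely many, and the moment assumptions disappear. We do not settle whether a single sample size $n\ge3$ always suffices, nor the case of an arbitrary pair of sample sizes.

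Our starting point is the integral formula for $\mathbf EU_n^2$ used by Giné, Götze and Mason (1997). It shows that a variable which is Student at some $n$ is symmetric. In Section 2 we take the Laplace transform of $X^2$ as the variable of integration in formulas of this type. The fourth and sixth moments of $U_n$ then become a linear and a quadratic functional of a single function, and the passage from $n$ to $n+2$ supplies the term needed to complete a square.

Section 3 treats the sizes $2$ and $n$. The law of $T_2$ determines the modulus of the Mellin transform of $|X|$ on the imaginary axis, but not its phase. From the law of $T_n$ we extract a nonnegative quantity that contains $n-2$ copies of the density of $X$ and two copies of its characteristic function. Student's law forces this quantity to be small, so both functions decay rapidly, and this determines the phase.

We put $U_n=0$ if $V_n=0$, and $T_n=\pm\infty$ if $U_n=\pm\sqrt n$. Since $\Pr\{U_n=0\}\ge\Pr\{X=0\}^n$, a variable that is Student at some $n$ has no atom at zero. "Centered normal" always means of positive variance. An asterisk marks the value of a quantity for the standard normal law.

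## 2. A sharp moment inequality and the sample sizes $n$ and $n+2$.

In this section we assume $\Pr\{X=0\}=0$ and write $\varphi(\lambda)=\mathbf Ee^{-\lambda X^2}$, $\lambda>0$. The identity in the first lemma comes from Giné, Götze and Mason (1997, proofs of Corollary 2.10 and Lemma 3.1).

**2.1. Lemma.** *For $n\ge2$ we have $\mathbf EU_n^2\ge1$, with equality if and only if $X$ is symmetric. In particular, if $X$ is Student at $n$, then $X$ is symmetric and $U_n$ has the same law as $U_n^*$.*

*Proof.* Write $V_n^{-2}=\int_0^\infty e^{-\lambda V_n^2}d\lambda$. Since $|X_1X_2|\le V_n^2$, Fubini's theorem gives
$$\mathbf EU_n^2=1+n(n-1)\,\mathbf E\frac{X_1X_2}{V_n^2}=1+n(n-1)\int_0^\infty\big(\mathbf EXe^{-\lambda X^2}\big)^2\varphi(\lambda)^{n-2}d\lambda .$$
So equality holds if and only if $\mathbf EXe^{-\lambda X^2}=0$ for all $\lambda>0$. By uniqueness of Laplace transforms, this says that the measures $\mathbf E[X^+;X^2\in dy]$ and $\mathbf E[X^-;X^2\in dy]$ on $(0,\infty)$ coincide, that is, that $X$ is symmetric. Finally, if $X$ is symmetric, so is $U_n$. □

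The function $\varphi$ decreases strictly from $1$ to $0$. We can therefore define a continuous function $w$ on $(0,1)$ by
$$w(\varphi(\lambda))=-\lambda\varphi'(\lambda)=\mathbf E\,\lambda X^2e^{-\lambda X^2}. \tag{2.1}$$
It satisfies $0<w\le1/e$ and does not change when $X$ is rescaled. For the standard normal law $\varphi^*(\lambda)=(1+2\lambda)^{-1/2}$, so that
$$w^*(t)=t(1-t^2)/2. \tag{2.2}$$

**2.2. Lemma.** *Let $X$ be symmetric and put $Q_m=U_m^2-1$. Then, for $m\ge3$,*
$$F_m:=\frac{\mathbf EQ_m^2}{2m(m-1)}=\int_0^1w(t)\,t^{m-2}dt,\qquad G_m:=\frac{\mathbf EQ_m^3}{4m(m-1)(m-2)}=\int_0^1w(t)^2\,t^{m-3}dt. \tag{2.3}$$

*Proof.* We have $Q_m=2\sum_{i<l}X_iX_l/V_m^2$. Given the $|X_i|$, the signs of the $X_i$ are independent and symmetric. Regard the pairs $\{i,l\}$ as edges of a graph. Only repeated edges contribute to $\mathbf EQ_m^2$, and only triangles contribute to $\mathbf EQ_m^3$. Hence
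$$\mathbf EQ_m^2=2m(m-1)\,\mathbf E\frac{X_1^2X_2^2}{V_m^4},\qquad \mathbf EQ_m^3=8m(m-1)(m-2)\,\mathbf E\frac{X_1^2X_2^2X_3^2}{V_m^6}.$$
For $r=2,3$, the gamma integral and the substitution $t=\varphi(\lambda)$ give
$$(r-1)!\;\mathbf E\frac{X_1^2\cdots X_r^2}{V_m^{2r}}=\int_0^\infty\lambda^{r-1}\big(-\varphi'(\lambda)\big)^r\varphi(\lambda)^{m-r}d\lambda=\int_0^1w(t)^{r-1}t^{m-r}dt.$$
This proves (2.3). □

Laplace integrals for moments of this kind are standard; see, for example, Fuchs, Joffe and Teugels (2001). What we gain from (2.3) is that $w$ appears without derivatives, and that the sample size enters only as a power of $t$.

**2.3. Theorem.** *Let $X$ be symmetric with no atom at zero, and let $n\ge3$. Then*
$$G_n-F_n+F_{n+2}+\frac2{n(n+2)(n+4)}=\int_0^1\big(w(t)-w^*(t)\big)^2t^{n-3}dt\ \ge\ 0, \tag{2.4}$$
*and the two sides vanish if and only if $X$ is centered normal.*

*Proof.* Expand the square. By (2.3), the term in $w^2$ gives $G_n$. By (2.2) and (2.3), the cross term is
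$$-\int_0^1w(t)\,(t^{n-2}-t^n)\,dt=-F_n+F_{n+2}.$$
The remaining term is
$$\frac14\int_0^1t^{n-1}(1-t^2)^2dt=\frac2{n(n+2)(n+4)}.$$
This proves (2.4).

The integral vanishes for centered normal laws, by (2.2). Conversely, if it vanishes then $w=w^*$, that is, $-2\lambda\varphi'=\varphi(1-\varphi^2)$. The function $y=\varphi^{-2}-1$ then solves $\lambda y'=y$. So $\varphi(\lambda)=(1+c\lambda)^{-1/2}$ for some $c>0$, and $X^2$ is a multiple of a $\chi^2_1$ variable. Being symmetric, $X$ is centered normal. □

Our first main result follows. The constants in (2.5) are the moments of $U_n^*$.

**2.4. Theorem.** *Let $n\ge3$ and $\Pr\{X=0\}=0$. Suppose that*
$$\mathbf EU_n^2=1,\qquad\mathbf EU_n^4=\frac{3n}{n+2},\qquad\mathbf EU_n^6=\frac{15n^2}{(n+2)(n+4)}. \tag{2.5}$$
*Then*
$$\mathbf EU_{n+2}^4\ \ge\ \frac{3(n+2)}{n+4}=\mathbf E(U_{n+2}^*)^4, \tag{2.6}$$
*with equality if and only if $X$ is centered normal. In particular, every random variable that is Student at $n$ and at $n+2$ is centered normal.*

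*Proof.* By Lemma 2.1, $X$ is symmetric, and so $\mathbf EQ_{n+2}^2=\mathbf EU_{n+2}^4-1$. By (2.5), $F_n=F_n^*$ and $G_n=G_n^*$. Subtracting from (2.4) the same identity for the normal law, we obtain
$$\mathbf EU_{n+2}^4-\frac{3(n+2)}{n+4}=2(n+1)(n+2)\int_0^1(w-w^*)^2t^{n-3}dt .$$
Theorem 2.3 now gives the result. □

For moments of these orders, the gap of two between the sample sizes is necessary.

**2.5. Proposition.** *Let $3\le n<m$ with $m\ne n+2$. There is a symmetric non-normal $X$, with a density, such that $U_n$ and $U_m$ have the same moments of orders $1,\dots,7$ as $U_n^*$ and $U_m^*$, respectively.*

*Proof.* Let $Z$ be standard normal. Let $\mathcal H$ be the space of even, bounded, compactly supported measurable functions $\chi$ with $\mathbf E\chi(Z)=0$, taken modulo null sets. For $\|\chi\|_\infty<1$, let $X$ have density $1+\chi$ with respect to the law of $Z$. Then $X$ is symmetric, and it is normal only if $\chi=0$.

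The quantities $F_l$ and $G_l$ are polynomials in $\chi$ on each finite dimensional subspace of $\mathcal H$. Let $L_l$ be the derivative of $F_l$ at $\chi=0$. The left side of (2.4) is minimal at $\chi=0$, so the derivative of $G_l$ there is $L_l-L_{l+2}$.

Differentiating $F_l=\int_0^\infty\lambda(\varphi')^2\varphi^{l-2}d\lambda$, integrating by parts and substituting $t=\varphi^*(\lambda)$, we find
$$L_l(\chi)=\frac12\int_0^1\mathbf E\big[\chi(Z)e^{-\lambda(t)Z^2}\big]K_l(t)\,dt,$$
where $\lambda(t)=(t^{-2}-1)/2$ and $K_l(t)=t^{l-2}\big((l+4)t^2-l\big)$.

Suppose that $\sum c_lL_l=0$ on $\mathcal H$. Then $x\mapsto\int_0^1e^{-\lambda(t)x^2}\sum c_lK_l(t)\,dt$ is constant, and the constant is its limit at infinity, which is zero. Uniqueness of Laplace transforms gives $\sum c_lK_l=0$. Since $K_l$ has degree $l$, all the $c_l$ vanish.

The numbers $n,n+2,m,m+2$ are distinct. Hence the map $\chi\mapsto(F_n,G_n,F_m,G_m)$ has a derivative of rank four at $0$ on some five dimensional subspace of $\mathcal H$. By the implicit function theorem, there are arbitrarily small $\chi\ne0$ at which this map has its normal value. This matches the moments of orders four and six. The second moments and the odd moments agree by symmetry. □

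## 3. An uncertainty principle and the sample sizes $2$ and $n$.

Put $\theta=1/3$ and $\omega(x)=\min(x,1/x)^{1/4}$ for $x>0$. We call $X$ *regular* if it has a density of the form $f(x)=g(|x|)/|x|$, where $g$ is holomorphic on a neighborhood of the sector $\{z\ne0:|\arg z|\le\theta\}$ and
$$|g(z)|\le C\omega(|z|)\quad\text{on this sector.} \tag{3.1}$$
The standard normal law is regular. From now on $C$ and $c$ denote positive constants that may change from line to line. They, and the constants implied by $O(\cdot)$, depend only on $n$ and on the law of $X$.

Let $M(s)=\mathbf E|X|^s$, so that $M^*(s)=2^{s/2}\,\Gamma\big(\tfrac{1+s}2\big)/\sqrt\pi$. Equation (3.2) below underlies the classical counterexamples; see Kotlarski (1960).

**3.1. Lemma.** *If $X$ is Student at $2$, then $X_1/X_2$ is standard Cauchy, $M$ is holomorphic for $|\operatorname{Re}s|<1$,*
$$M(s)M(-s)=\frac1{\cos(\pi s/2)}=M^*(s)M^*(-s),\qquad|\operatorname{Re}s|<1, \tag{3.2}$$
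*and $X$ is regular.*

*Proof.* By Lemma 2.1, $X$ is symmetric. With $R=|X_1/X_2|$ we have $|U_2^2-1|=2/(R+R^{-1})$. Since $R$ and $R^{-1}$ have the same law, the law of $|U_2|$ determines that of $R$. Thus $X_1/X_2$ is standard Cauchy. Computing $\mathbf ER^s$ by independence gives the finiteness of $M$ on $(-1,1)$, and then (3.2).

In particular $|M(i\tau)|\le\sqrt2\,e^{-\pi|\tau|/4}$ for real $\tau$. Also, $M$ is bounded for $|\operatorname{Re}s|\le1/2$. For $s=\sigma+i\tau$ we have $\operatorname{Im}(s-s^2)=\tau(1-2\sigma)$. So the two functions $M(s)\exp\{\pm i\pi(s-s^2)/4\}$ are bounded on the edges of the strip $0\le\sigma\le1/2$. By the Phragmén–Lindelöf principle they are bounded inside it. The same argument applies to $M(-s)$, and we obtain
$$|M(\sigma+i\tau)|\le Ce^{-\pi|\tau|/8},\qquad|\sigma|\le1/4 .$$
By Mellin inversion, $X$ has density $g(|x|)/|x|$ with
$$g(z)=\frac1{4\pi}\int_{-\infty}^\infty M(\sigma+i\tau)z^{-\sigma-i\tau}d\tau,\qquad|\sigma|\le1/4 .$$
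This function is holomorphic for $|\arg z|<\pi/8$, and $\pi/8>\theta$. Taking $\sigma=\pm1/4$ gives (3.1). □

Until the end of Proposition 3.5 we assume that $X$ is regular and $n\ge3$, and we put
$$j=n-2\ge1 .$$
Extend $f$ by $f(\pm z)=g(z)/z$ for $|\arg z|\le\theta$. For $p>0$ let $f_p(z)=pf(pz)$, which on the real line is the density of $X/p$. Then
$$|f_p(z)|\le C\omega(p|z|)/|z|. \tag{3.3}$$

Let $\Lambda$ be the contour that comes from infinity to $0$ along the ray $\arg z=\pi-\theta$ and leaves along the ray $\arg z=\theta$. The characteristic function $\psi$ of $X$ is real on the real line, and Cauchy's theorem gives
$$\psi(\xi/p)=\int_\Lambda f_p(z)e^{i\xi z}dz,\qquad\xi>0. \tag{3.4}$$
This formula extends $\psi$ holomorphically to $|\arg\xi|<\theta$. For $|\arg\xi|\le\theta/2$ and $z\in\Lambda$ we have $|e^{i\xi z}|\le e^{-c|\xi||z|}$, and therefore
$$|\psi(\xi)|\le C\min(1,|\xi|^{-1/4}),\qquad|\arg\xi|\le\theta/2. \tag{3.5}$$

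We shall probe the law of $U_n$ with the transform
$$\Phi(k,p)=\mathbf Ee^{ikh(X/p)},\qquad h(z)=z-z^2/2,\qquad k\ge1,\ p>0 .$$
Let $z_0=(1+i\tan\theta)/2$, a point of $\Lambda$, and let $\Gamma_0$ be the part of $\Lambda$ that ends at $z_0$. Let $\Gamma_1$ be the half-line
$$z=1+se^{-i\theta},\qquad s\ge-1/(2\cos\theta).$$
It starts at $z_0$, passes through the saddle point $1$ of $h$, and stays in the sector $|\arg z|\le\theta$. Between the real axis and $\Gamma_0\cup\Gamma_1$ we have $\operatorname{Im}h(z)=(1-\operatorname{Re}z)\operatorname{Im}z\ge0$. So (3.3) allows us to deform the real axis into this contour, and
$$\Phi(k,p)=e^{ik/2}A(k,p)+B(k,p), \tag{3.6}$$
where
$$A(k,p)=\int_{\Gamma_1}f_p(z)e^{-ik(z-1)^2/2}dz,\qquad B(k,p)=\int_{\Gamma_0}f_p(z)e^{ikh(z)}dz .$$

These two integrals also make sense for $k$ in the region $D=\{|k|\ge1,\ |\arg k|\le\theta/4\}$. Indeed, on $\Gamma_0$ we have $\theta/2\le\arg h(z)\le\pi-\theta$ and $|h(z)|\ge|z|/2$. Hence, for $k\in D$,
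$$|e^{ikh(z)}|\le e^{-c|k||z|}\ \text{ on }\Gamma_0,\qquad|e^{-ik(z-1)^2/2}|\le e^{-c|k|s^2}\ \text{ on }\Gamma_1. \tag{3.7}$$
From (3.3) and (3.7) we get
$$|A|\le C|k|^{-1/2}\omega(p),\qquad|B|\le C\min(1,p^{1/4}),\qquad|B-1|\le C|k|\,p^{-1/4}. \tag{3.8}$$
For the last bound, use $\int_{\Gamma_0\cup\Gamma_1}f_p=1$, the estimate $|f_p(z)|\le Cp^{-1/4}|z|^{-5/4}$, and the estimate $|e^{ikh(z)}-1|\le C|k|\min(1,|z|)$ on $\Gamma_0$.

It follows that the functions
$$I_l(k)=\int_0^\infty A^lB^{n-l}\,\frac{dp}p\quad(1\le l\le n),\qquad I_0(k)=\int_0^\infty\big(B^n-\mathbf 1_{\{p>1\}}\big)\frac{dp}p$$
are continuous on $D$, holomorphic in its interior, and $O(|k|)$. The next lemma is the only place where the law of $T_n$ is used.

**3.2. Lemma.** *If $X$ is regular and Student at $n$, then for all $\sigma\ge0$ and $\varepsilon>0$,*
$$\Big|\int_1^\infty\big(I_j(k)-I_j^*(k)\big)k^{\sigma-1}e^{-\varepsilon k}dk\Big|\le e^{C(1+\sigma^2)}. \tag{3.9}$$

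*Proof.* For real $k\ge1$, (3.6) gives
$$J(k):=\int_0^\infty\big(\Phi(k,p)^n-\mathbf 1_{\{p>1\}}\big)\frac{dp}p=\sum_{l=0}^n\binom nle^{ilk/2}I_l(k).$$
Now $\Phi(k,p)^n=\mathbf E\exp\{ik(U_ny-y^2/2)\}$ with $y=V_n/p$. Therefore
$$J(k)-J(1)=\lim_{\delta\to0}\mathbf E\int_{\delta V_n}^{V_n/\delta}\Big(e^{ik(U_ny-y^2/2)}-e^{i(U_ny-y^2/2)}\Big)\frac{dy}y .$$
For fixed $k$, the inner integral is bounded uniformly in its limits and in $|U_n|\le\sqrt n$, and it converges to a function of $k$ and $U_n$ alone. To see this, note that the integrand is bounded for $y\le2\sqrt n$, and integrate by parts for $y\ge2\sqrt n$. By dominated convergence, $J(k)-J(1)$ depends only on $k$ and on the law of $U_n$. Thus, for a constant $c_0$,
$$\sum_{l=0}^n\binom nle^{ilk/2}\big(I_l(k)-I_l^*(k)\big)=c_0,\qquad k\ge1. \tag{3.10}$$

Multiply (3.10) by $e^{-ijk/2}k^{\sigma-1}e^{-\varepsilon k}$ and integrate over $[1,\infty)$. In each term with $l\ne j$, move the path to the ray $k=1+se^{\pm i\theta/4}$, $s\ge0$, where $\pm$ is the sign of $l-j$. This ray lies in $D$, and on it $|e^{i(l-j)k/2}|\le e^{-cs}$. Each such term is therefore at most
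$$C\int_0^\infty(1+s)^\sigma e^{-cs}ds\le e^{C(1+\sigma^2)}$$
in absolute value. Since $j\ge1$, the term containing $c_0$ is bounded in the same way as the term with $l=0$. Only the term with $l=j$ remains, and (3.9) follows. □

We show next that $I_j$ is, to first order, a multiple of a nonnegative function. For $u=g$ or $u=\psi$, and for $0<\rho\le1/800$, define
$$u_\rho(x)=\sup\{|u(xe^v)|:\ v\in\mathbf C,\ |v|\le4\rho\},\qquad x>0 .$$
By Schwarz's lemma,
$$|u(x(1+\zeta))-u(x)|\le|\zeta|\,u_\rho(x)/\rho,\qquad|\zeta|\le\rho. \tag{3.11}$$
Put
$$N(k)=\int_0^\infty g(p)^j\psi(k/p)^2\,\frac{dp}p,\qquad N_\rho(k)=\int_0^\infty g_\rho(p)^j\psi_\rho(k/p)^2\,\frac{dp}p .$$
Then $0\le N(k)\le N_\rho(k)\le C$ for all $k>0$.

**3.3. Lemma.** *If $X$ is regular then, uniformly in real $k\ge1$ and $0<\rho\le1/800$,*
$$e^{ij\pi/4}\Big(\frac k{2\pi}\Big)^{j/2}I_j(k)=N(k)+O\Big(\frac{N_\rho(k)}{\rho\sqrt k}\Big)+O\big(e^{-c\rho^2k}\big). \tag{3.12}$$

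*Proof.* In the integral defining $A$, the part $|s|>\rho$ contributes $O(k^{-1/2}\omega(p)e^{-c\rho^2k})$, by (3.3) and (3.7). On the part $|s|\le\rho$, (3.11) gives
$$f_p(z)=g(pz)/z=g(p)+O\big(|s|\,g_\rho(p)/\rho\big).$$
The integral of $e^{-ik(z-1)^2/2}$ along the whole line containing $\Gamma_1$ equals $e^{-i\pi/4}\sqrt{2\pi/k}$. Hence
$$\tilde A:=e^{i\pi/4}\sqrt{\frac k{2\pi}}\,A=g(p)+O\Big(\frac{g_\rho(p)}{\rho\sqrt k}\Big)+O\big(\omega(p)e^{-c\rho^2k}\big). \tag{3.13}$$

To treat $B$, let $W$ be an $N(0,1/k)$ variable and put $\zeta=e^{i\pi/4}W$. Then $\mathbf Ee^{ik\zeta z}=e^{-ikz^2/2}$ for all complex $z$. By (3.4),
$$B':=\mathbf E\big[\psi\big(k(1+\zeta)/p\big);\,|W|\le\rho\big]=\int_\Lambda f_p(z)\,\mathbf E\big[e^{ik(1+\zeta)z};\,|W|\le\rho\big]\,dz .$$
We compare $B'$ with $B$, using $\int_\Lambda|f_p|\,|dz|\le C$. In both integrals the part $|z|>\rho/4$ contributes $O(e^{-c\rho k})$. On the part $|z|\le\rho/4$ the two contours coincide and $|e^{ikz}|\le1$. There the factors multiplying $f_p(z)$ differ by at most
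$$\mathbf E\big[e^{k\rho|W|/4};\,|W|>\rho\big]\le\mathbf E\big[e^{kW^2/4};\,|W|>\rho\big]\le Ce^{-\rho^2k/4}.$$
So $B=B'+O(e^{-c\rho^2k})$. Applying (3.11) and (3.5) to $B'$, we obtain
$$B=\psi(k/p)+O\Big(\frac{\psi_\rho(k/p)}{\rho\sqrt k}\Big)+O\big(e^{-c\rho^2k}\big). \tag{3.14}$$

Recall that $g_\rho\le C\omega$, $\psi_\rho\le C$ and $j\ge1$. If $\rho\sqrt k\ge1$, multiplying out (3.13) and (3.14) gives
$$\tilde A^jB^2=g(p)^j\psi(k/p)^2+O\Big(\frac{g_\rho(p)^j\psi_\rho(k/p)^2}{\rho\sqrt k}\Big)+O\big(\omega(p)e^{-c\rho^2k}\big).$$
If $\rho\sqrt k<1$ the same formula holds trivially, because $\tilde A^jB^2$ and $g(p)^j\psi(k/p)^2$ are both $O(\omega(p))$, by (3.8), (3.1) and (3.5). Integration with respect to $dp/p$ gives (3.12). □

The error term in (3.12) gains a power of $k$, but it involves values of $g$ and $\psi$ off the real axis. The following form of the three lines theorem shows that this costs less than is gained. For $\beta>0$ let
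$$a(\beta)=\int_0^\infty g(x)^jx^{\beta-1}dx,\qquad b(\beta)=\int_0^\infty\psi(x)^2x^{\beta-1}dx .$$
Define $a_\rho(\beta)$ and $b_\rho(\beta)$ in the same way, with $g_\rho$ and $\psi_\rho$ in place of $g$ and $\psi$. These integrals may be infinite.

**3.4. Lemma.** *If $X$ is regular, $\gamma\ge1/8$ and $0<\rho\le1/(800(1+\gamma))$, then*
$$a_\rho(\gamma-\tfrac1{16})\le C\big(1+a(\gamma)\big),\qquad b_\rho(\gamma-\tfrac1{16})\le C\big(1+b(\gamma)\big).$$

*Proof.* Let $H(v)=g(e^v)^j$ or $H(v)=\psi(e^v)^2$, and let $I=\int_{\mathbf R}|H(v)|e^{\gamma v}dv$. Thus $I=a(\gamma)$ or $I=b(\gamma)$. By (3.1) and (3.5), $H$ is holomorphic and bounded on the strip $|\operatorname{Im}v|\le1/6$, and
$$\int_{\mathbf R}|H(v+iy)|e^{v/16}dv\le C,\qquad|y|\le1/6. \tag{3.15}$$

Fix $0<y\le8\rho$. Let $K_0$ and $K_1$ be the Poisson kernels, at the point $iy$, of the lower and upper edges of the strip $0<\operatorname{Im}v<1/6$. They are even, decay exponentially, and have masses $1-6y$ and $6y$. Put $\gamma_y=(1-6y)\gamma+6y/16$. Since $\log|H|$ is subharmonic and bounded above, and the kernels are even, we have for real $v$
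$$\begin{aligned}\log|H(v+iy)|+\gamma_yv\le{}&\int\big(\log|H(v+t)|+\gamma(v+t)\big)K_0(t)\,dt\\&+\int\big(\log|H(v+t+\tfrac i6)|+\tfrac1{16}(v+t)\big)K_1(t)\,dt .\end{aligned}$$
Exponentiate, apply Jensen's inequality and integrate in $v$. With (3.15), this gives
$$\int_{\mathbf R}|H(v+iy)|e^{\gamma_yv}dv\le I+C .$$
Since $6y\gamma\le48\rho\gamma\le1/16$, we have $1/16\le\gamma-1/16\le\gamma_y$. Thus $e^{(\gamma-1/16)v}\le e^{\gamma_yv}+e^{v/16}$, and
$$\int_{\mathbf R}|H(v+iy)|e^{(\gamma-1/16)v}dv\le I+C. \tag{3.16}$$
By reflection, (3.16) holds for all $0<|y|\le8\rho$.

Finally, the mean value inequality gives
$$\sup_{|\zeta|\le4\rho}|H(v+\zeta)|\le\frac1{16\pi\rho^2}\int_{-8\rho}^{8\rho}\int_{-8\rho}^{8\rho}|H(v+t+iy)|\,dt\,dy .$$
Multiply by $e^{(\gamma-1/16)v}$, integrate in $v$, and use (3.16) together with $8\rho\gamma\le1$. □

We can now prove that Student's law forces a regular density and its Fourier transform to decay rapidly together.

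**3.5. Proposition.** *If $X$ is regular and Student at some $n\ge3$, then*
$$a(\beta)+b(\beta)\le e^{C(1+\beta^2)},\qquad\beta\ge1/8. \tag{3.17}$$

*Proof.* Let $\beta\ge3/16$ and take $\rho=1/(800(1+\beta))$. The substitution $k=p\xi$ shows that, for all $\gamma>0$,
$$\int_0^\infty N(k)k^{\gamma-1}dk=a(\gamma)b(\gamma),\qquad\int_0^\infty N_\rho(k)k^{\gamma-1}dk=a_\rho(\gamma)b_\rho(\gamma). \tag{3.18}$$
Note also that
$$\int_1^\infty k^{\beta-1}e^{-c\rho^2k}dk\le\Gamma(\beta)(c\rho^2)^{-\beta}\le e^{C(1+\beta^2)}. \tag{3.19}$$

For the standard normal law, $g_\rho^*(x)\le Cxe^{-x^2/4}$ and $\psi_\rho^*(x)\le e^{-x^2/4}$. So (3.12), (3.18) and (3.19), applied to this law, give
$$\int_1^\infty|I_j^*(k)|\,k^{\beta+j/2-1}dk\le e^{C(1+\beta^2)}.$$
Lemma 3.2 with $\sigma=\beta+j/2$ then yields, for every $\varepsilon>0$,
$$\Big|\int_1^\infty I_j(k)\,k^{\beta+j/2-1}e^{-\varepsilon k}dk\Big|\le e^{C(1+\beta^2)}. \tag{3.20}$$

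Now multiply (3.12), for the law of $X$, by $k^{\beta-1}e^{-\varepsilon k}$ and integrate over $[1,\infty)$. Use (3.18)–(3.20), and the inequality $k^{-1/2}\le k^{-1/8}$ in the first error term. Since $N\ge0$, we may let $\varepsilon\to0$ by monotone convergence. Since $N\le C$, the interval $(0,1)$ contributes at most $C$ to the first integral in (3.18). The result is
$$a(\beta)b(\beta)\le C\rho^{-1}a_\rho(\beta-\tfrac18)\,b_\rho(\beta-\tfrac18)+e^{C(1+\beta^2)}.$$
By Lemma 3.4 with $\gamma=\beta-1/16$,
$$a(\beta)b(\beta)\le C(1+\beta)\big(1+a(\beta-\tfrac1{16})\big)\big(1+b(\beta-\tfrac1{16})\big)+e^{C(1+\beta^2)}. \tag{3.21}$$

Each of $g$ and $\psi^2$ is bounded away from zero on some compact subinterval of $(0,\infty)$. Therefore
$$a(\gamma)\ge e^{-C(1+\gamma)},\qquad b(\gamma)\ge e^{-C(1+\gamma)},\qquad\gamma>0. \tag{3.22}$$
Put $\ell_r=a(r/16)\,b(r/16)$ for integers $r\ge2$. By (3.1) and (3.5), $\ell_2<\infty$. By (3.21) and (3.22),
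$$\ell_r\le e^{Cr}\ell_{r-1}+e^{Cr^2},\qquad r\ge3 .$$
Induction gives $\ell_r\le e^{C'r^2}$ for a larger constant $C'$. Together with (3.22), this proves (3.17) for $\beta=r/16$. The intermediate values follow from $x^\beta\le x^{r/16}+x^{(r+1)/16}$, valid for $r/16\le\beta\le(r+1)/16$. □

Our second main result follows by an argument in the spirit of the classical proof of Cramér's decomposition theorem, applied to the Mellin transform.

**3.6. Theorem.** *If $X$ is Student at $2$ and at some $n\ge3$, then $X$ is centered normal.*

*Proof.* By Lemma 3.1, $X$ is regular, so (3.17) holds. Apply Jensen's inequality for the probability measure $x^{-2}dx$ on $[1,\infty)$. For $\sigma\ge0$ it gives
$$\int_1^\infty g(x)x^{\sigma-1}dx\le a\big(j(\sigma+1)\big)^{1/j},\qquad\int_1^\infty|\psi(x)|x^{\sigma-1}dx\le b(2\sigma+2)^{1/2}.$$
Hence $M$ is holomorphic for $\operatorname{Re}s>-1$, and
$$|M(s)|\le e^{C(1+|s|^2)},\qquad\operatorname{Re}s\ge0. \tag{3.23}$$
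Moreover, $\int_0^\infty\psi(x)x^{s-1}dx$ converges absolutely for $\operatorname{Re}s>0$.

Since $X_1/|X_2|$ is standard Cauchy, $\mathbf E\psi(\xi/|X|)=e^{-\xi}$ for $\xi>0$. Multiplying by $\xi^{s-1}$ and integrating, we obtain
$$M(s)\int_0^\infty\psi(x)x^{s-1}dx=\Gamma(s),\qquad\operatorname{Re}s>0 .$$
So $M$ has no zeros for $\operatorname{Re}s>0$. By (3.2), it has none for $|\operatorname{Re}s|<1$ either.

We can therefore write $M=M^*e^P$ on $\operatorname{Re}s>-1$, with $P$ holomorphic, real on the real axis, and $P(0)=0$. By (3.2), $P(-s)=-P(s)$ for $|\operatorname{Re}s|<1$. Thus $P$ extends to an odd entire function
$$P(s)=\sum_{r\text{ odd}}p_rs^r,\qquad p_r\in\mathbf R .$$
The function $1/M^*$ is entire of order one, so (3.23) gives
$$\operatorname{Re}P(s)\le C(1+|s|^2),\qquad\operatorname{Re}s\ge0 .$$

For odd $r$, the functions $\cos r\alpha$ are orthogonal on $[-\pi/2,\pi/2]$, and they satisfy $|\cos r\alpha|\le r\cos\alpha$ there. Fix an odd $r\ge3$ and $R>0$, and integrate over this interval the nonnegative function
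$$\big(C(1+R^2)-\operatorname{Re}P(Re^{i\alpha})\big)\,(r\cos\alpha\pm\cos r\alpha).$$
Using both signs, we find
$$\frac\pi2\,|p_r|R^r\le4rC(1+R^2)-\frac\pi2\,rp_1R .$$
Letting $R\to\infty$ shows that $p_r=0$. Hence $M(s)=e^{p_1s}M^*(s)$. On the imaginary axis, this says that $\log|X|$ has the characteristic function of $\log|e^{p_1}Z|$, where $Z$ is standard normal. Since $X$ is symmetric, it is $N(0,e^{2p_1})$. □

Following Hotelling (1961) and Efron (1969), the $t$-test is often described as conservative for long-tailed populations. Our results show that no non-normal population without an atom at zero has this property at all levels and all sample sizes.

**3.7. Corollary.** *Let $\Pr\{X=0\}=0$ and $n\ge3$, and let $\mathcal N=\{n,n+2\}$ or $\mathcal N=\{2,n\}$. The following statements are equivalent:*

*a) $X$ is centered normal.*

*b) For each $m\in\mathcal N$, $T_m$ has Student's distribution with $m-1$ degrees of freedom.*

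*c) For each $m\in\mathcal N$ and each $\alpha\in(0,1)$, the two-sided $t$-test of nominal level $\alpha$ based on $X_1,\dots,X_m$ rejects with probability at most $\alpha$.*

*Proof.* Student's theorem shows that a) implies b), and b) clearly implies c). Assume c), and let $m\in\mathcal N$. By (1.2), $U_m^2$ is stochastically dominated by $(U_m^*)^2$, which has mean one. By Lemma 2.1, $\mathbf EU_m^2\ge1$. The two laws therefore coincide, so $X$ is Student at $m$. Theorem 2.4 or Theorem 3.6 now gives a). □
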